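# The price of the nuclear norm in two-cost budgeted matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-cost matrix completion, an experimenter divides a budget between cheap columns and expensive entries. The noisyCUR algorithm of Hu, Gittens and Magdon-Ismail has guarantees at budgets where nuclear norm completion has none. This paper determines how much of that gap survives when nuclear norm completion is given the best possible choice of columns and entries. For tall random matrices with fixed rank $r$ and $n$ columns, we find the exact trade-off. With $n^\theta$ purchased columns, $0<\theta<1$, the least number of entries per row that permits exact recovery converges to $\lceil r(1-\theta)/(3-\theta)\rceil$. No bounded number of columns brings it below $\lceil r/3\rceil$, whereas for regression it tends to zero once $r$ columns are bought. In the worst case, and at any noise level, mixing the two kinds of observation saves the nuclear norm at most a constant factor. Its budget on an $m\times n$ matrix can then exceed that of regression by a factor of order $(mn/r^2)^{1/3}$, which is the largest possible for exact recovery.

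## 1 Introduction

Matrix completion recovers a rank-$r$ matrix $A\in\mathbb R^{m\times n}$ from partial observations, most commonly by minimizing the nuclear norm. When entries are sampled uniformly and all have the same price, this convex relaxation needs no more samples than any other method, up to a constant [8, 14].

Hu, Gittens and Magdon-Ismail [10] introduced a model with two prices, in which a whole column costs less than its entries bought separately. Their noisyCUR algorithm buys a few columns and a few rows, and fills in the rest by regression. Its budget is smaller than the one nuclear norm completion needs under uniform sampling. That comparison, however, gives the nuclear norm no columns and no control over its entries. They point out that theory for mixed observations is missing, and they find experimentally that a nuclear norm program given such a mix performs poorly. A better design might therefore close the gap, or the gap might be inherent in the relaxation.

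We show that for tall matrices it is inherent, and we compute its size. The main result is a pair of matching bounds for random matrices, including the leading constant. The number of entries needed per row falls in integer steps as columns are added. Each of the first $\lfloor 2r/3\rfloor$ columns saves one entry per row, and every further saving takes polynomially many columns. The lower bounds hold even if the design is chosen with full knowledge of $A$, so they cover all adaptive strategies.

Section 2 defines the model and reviews earlier work. Section 3 states the bounds and derives them from three structural lemmas, which are proved in the supplement. Section 4 lists the remaining questions.

## 2 Problem Statement

### 2.1 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\star$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. The compact SVD of $A$ is $U\Sigma V^T$. The rows of $U$ and $V$, regarded as vectors in $\mathbb R^r$, are $u_i$ and $v_j$. A set as a subscript selects rows, as in $V_T$. The symbols $o_P$ and $O_P$ denote orders in probability, and "with high probability" means with probability tending to one. Constants $c,C$ may change from line to line.

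### 2.2 Problem formulation

An entry costs $p_e$ and a column costs $p_c=\alpha mp_e$, where $0<\alpha<1$. A *design* consists of a set $T\subseteq[n]$ of columns and a set $\Omega\subseteq[m]\times[n]$ of entries. It costs $|T|p_c+|\Omega|p_e$ and observes the positions $\mathcal O=([m]\times T)\cup\Omega$.

**Definition 1.** A matrix $\overline A$ is a *nuclear norm estimate* on a design if it has the least nuclear norm among matrices that agree with it on $\mathcal O$. The design *recovers* $A$ if $A$ is the unique matrix of least nuclear norm among those that agree with $A$ on $\mathcal O$.

Any solution of a feasible program $\min_X\|X\|_\star+F(X)$ is a nuclear norm estimate, provided that $F$ depends only on the entries in $\mathcal O$. The function $F$ may take the value $+\infty$ and may depend arbitrarily on the data. Thus the definition allows any noise, repeated measurements and any tuning. It includes the three nuclear norm baselines of [10].

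We study two quantities:

- $N(A,d)$, the least $|\Omega|$ among designs with $|T|\le d$ that recover $A$;
- $B_{NN}(A)$, the least cost of a design that recovers $A$.

The benchmark is
$$B_{\rm reg}=rp_c+rnp_e .$$
This is the cost of $r$ columns and $r$ rows. Without noise, these determine $A$ by regression whenever their intersection is invertible. The budget of noisyCUR has the same form, up to factors depending on rank, coherence, conditioning, denseness, noise, precision and failure probability, but not on $m$ or $n$ [10, Theorem 1].

### 2.3 Related Work

Candès and Recht [2] introduced the dual certificate criterion and the random model used below. Candès and Tao [3] proved the lower bound for uniform sampling on which the comparison in [10] rests. Hariri [8] and Yan et al. [14] recently matched that bound with the nuclear norm, and Hariri [9] determined the optimal sample counts for nonadaptive designs. These lower bounds price all entries equally and apply to every decoder, so they do not separate the nuclear norm from regression. Ramazanli [11] studies adaptive algorithms under unequal entry prices.

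It is known that uneven sampling can defeat the nuclear norm. Salakhutdinov and Srebro [13] show this for nonuniform distributions and propose a weighted norm. Capponi and Stojnic [4] analyze nuclear norm completion when one block is missing, which is the pattern left by buying whole rows and columns. These works are the closest to ours. They treat prescribed sampling schemes, whereas we optimize over all patterns. We know of no earlier bound for that optimization under two prices.

Our proofs borrow the eigenvector perturbation argument of Davis and Kahan [5]. They also count subspaces spanned by a dictionary, as is done in sparse approximation [6]. Finally, they use the matrix partial coloring theorem of Reis and Rothvoss [12], in the linearly constrained form of Lau, Wang and Zhou [7].

## 3 The trade-off between columns and entries

Exact recovery requires a matrix $Y$, supported on $\mathcal O$, with $\|Y\|_2\le1$ and $YV=U$. Because $Y$ is a contraction, $d$ purchased columns supply only about a $\sqrt{d/n}$ fraction of $U$. The entries bought in row $i$ must supply the rest, so the corresponding vectors $v_j$ must almost span $u_i$. Among the roughly $n^k$ subspaces spanned by $k$ random vectors, the closest makes an angle of about $n^{-k/(r-k)}$ with $u_i$. For bounded $d$, equating this angle with $n^{-1/2}$ gives $k=r/3$. Our main result shows that, apart from counting equations, this is the only obstruction.

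**Definition 2** ([2])**.** In the *random orthogonal model*, $U$ and $V$ are independent and uniformly distributed among matrices with $r$ orthonormal columns. The $r$ positive singular values are arbitrary.

**Theorem 1.** *Fix $r$, let $n\to\infty$ and $m/n\to\infty$, and draw $A$ from the random orthogonal model. Let $d=d(n)$, and put*
$$D_0=n,\qquad D_k=\frac{n^{(r-3k)/(r-k)}}{\log n}\quad(1\le k<r).$$

*(a) Almost surely, $N(A,d)\ge(r-d)m$. If $0\le k<r$ and $d/D_k\to0$, then*
$$N(A,d)\ge(k+1-o_P(1))\,m .$$
*More generally, fix a sequence $\varepsilon_n=o(n^{-k/(r-k)})$. The last bound holds for $|\Omega|$, simultaneously over all designs with $|T|\le d$ that admit a nuclear norm estimate satisfying $\|\overline A-A\|_F\le\varepsilon_n\sigma_r(A)$.*

*(b) If $1\le k<r$, $d\ge r-k$ and $d/D_k\to\infty$, then*
$$N(A,d)\le(k+o_P(1))\,m .$$
*For $k=r$ this holds for every $d\ge0$.*

The exponent in $D_k$ is at most $\theta$ exactly when $k\ge r(1-\theta)/(3-\theta)$. Hence, in probability,
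$$
\frac{N(A,d)}m\longrightarrow
\begin{cases}
\max\{r-d,\ \lceil r/3\rceil\}, & d\text{ fixed},\\[6pt]
\left\lceil \dfrac{r(1-\theta)}{3-\theta}\right\rceil, & d=\lceil n^\theta\rceil,\ 0<\theta<1.
\end{cases}
\tag{1}
$$
At rank $12$, for example, eight columns reduce the requirement from twelve entries per row to four. It falls to three, two and one when $d\log n$ passes $n^{1/3}$, $n^{3/5}$ and $n^{9/11}$, respectively.

**Corollary 1.** *In the setting of Theorem 1, in probability,*
$$
\frac{B_{NN}(A)}{mp_e}\longrightarrow
\begin{cases}
\lceil r/3\rceil+\alpha\lfloor 2r/3\rfloor, & \alpha\in(0,1)\text{ fixed},\\[6pt]
\left\lceil \dfrac{r(1-\theta)}{3-\theta}\right\rceil, & \alpha=n^{-\theta},\ 0<\theta<1.
\end{cases}
$$

Random matrices offer many directions $v_j$ to choose from. When there are only $r$ directions, the saving disappears, even for coarse approximation.

**Theorem 2.** *Suppose that $r$ divides $n$ and that $Q\in\{\pm1\}^{m\times r}$ has orthogonal columns. Form $A$ by repeating each column of $Q$ exactly $n/r$ times. If a design costs at most $b\min\{rmp_e,np_c\}$, where $0\le b<1$, then every nuclear norm estimate on it satisfies*
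$$\|\overline A-A\|_F\ge\tfrac12(1-\sqrt b)\,\|A\|_F .$$

Such a $Q$ is obtained from a Hadamard matrix whenever $m$ is a multiple of a power of two that is at least $r$. The matrix $A$ has equal leverage scores, condition number one and entries $\pm1$, so it is an ideal input for noisyCUR.

**Comparison of budgets for random matrices.** Regression costs $B_{\rm reg}=r(\alpha+n/m)\,mp_e$. The synthetic experiment of [10] uses $r=4$ and $\alpha=0.2$. For these values, in the tall limit, the best nuclear norm design costs exactly three times as much as regression. For $\alpha=n^{-\theta}$ the ratio has order $\min\{n^\theta,m/n\}$.

**Comparison of budgets in the worst case.** Sparsifying $UV^T$ by the theorem of [7] gives $N(A,0)=O(r(m+n))$ for every rank-$r$ matrix. This is the case $I=\emptyset$, $\tau=1$ of Lemma 3 below, and we claim no novelty for it. Buying all columns also recovers $A$. Consequently, for $m\ge n$ and dimensions as in Theorem 2,
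$$\sup_{\operatorname{rank}A=r}B_{NN}(A)=\Theta\big(\min\{rmp_e,\ np_c\}\big).$$
This is the cost of using only one kind of observation. For all $m\ge n$ and all prices, the upper bound gives
$$\frac{B_{NN}(A)}{B_{\rm reg}}\le C\min\Big\{\frac mn,\frac nr\Big\}\le C\Big(\frac{mn}{r^2}\Big)^{1/3},$$
with $C$ absolute. Theorem 2 attains this order at $m=n^2/r$ and $p_c=np_e$, even if relative error $1/4$ is tolerated. For $m\le n$ the ratio is bounded. In exact recovery, then, regression has an unbounded advantage over the best nuclear norm design only for tall matrices.

### 3.1 Proof of Theorem 1

We use three structural lemmas. The first limits what purchased columns can contribute, whatever the data are.

**Lemma 1.** *Let $\overline A$ be a nuclear norm estimate on $(T,\Omega)$, let $A$ have rank $r$, and put $E_i=\operatorname{span}\{v_j:(i,j)\in\Omega\}$. Then*
$$\Big(\sum_{i=1}^m\operatorname{dist}(u_i,E_i)^2\Big)^{1/2}\le\|V_T\|_F+\frac{2\|\overline A-A\|_F}{\sigma_r(A)}.\tag{2}$$
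*If $\overline A=A$, then also $u_i\in\operatorname{span}\{v_j:(i,j)\in\mathcal O\}$ for every $i$.*

The second lemma assigns to almost every row $k$ columns that nearly span it. It also balances the use of the columns, which will keep the norm of the certificate close to one. For independent standard Gaussian vectors $g_i,h_j\in\mathbb R^r$, write
$$g_i=\sqrt r\,a_ix_i,\qquad h_j=\sqrt r\,b_jz_j,$$
with $x_i,z_j$ unit vectors and $a_i,b_j>0$. Radii and directions are independent, and $\mathbb Ea_i^2=\mathbb Eb_j^2=1$.

**Lemma 2.** *Fix $1\le k\le r$ and $0<\epsilon\le1/10$. Let $n\to\infty$ and $m'/n\to\infty$, and let $\eta,\gamma\to0$ be positive sequences with $n^k\eta^{r-k}\to\infty$. Given $g_1,\dots,g_{m'}$ and $h_1,\dots,h_n$, there is a set $I\subseteq[m']$ with $m'-|I|=o_P(m')$ and the following property. For each $i\in I$ there are a $k$-set $t_i\subseteq[n]$ and coefficients $c_{ij}$, at least $1/(2k)$ on $t_i$ and zero elsewhere, such that:*

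1. *$\|x_i-\sum_jc_{ij}z_j\|\le\eta$ and $\sum_jc_{ij}\le1+\epsilon$ for each $i\in I$;*
2. *$\sum_{i\in I}a_i^2c_{ij}\le(1+5\epsilon)\,b_j^2\,m'/n$ for each $j$;*
3. *for each $i\in I$, the $r\times r$ matrix with columns $(z_j)_{j\in t_i},e_1,\dots,e_{r-k}$ has least singular value at least $\gamma$.*

The third lemma finishes a certificate that has been built on most of the rows, by spending $O(r)$ entries per remaining row.

**Lemma 3.** *For every $r$ and $\tau\in(0,1]$ there is a $\delta>0$ with the following property. Let $A$ have rank $r$, and partition its rows into $I$ and $J$. Let $\mathcal O_1\subseteq I\times[n]$ be such that $\{v_j:(i,j)\in\mathcal O_1\}$ spans $\mathbb R^r$ for each $i\in I$. Suppose that $Y_1\in\mathbb R^{I\times n}$ is supported on $\mathcal O_1$ and that*
$$Y_1V=U_I,\qquad\|Y_1\|_2^2\le1-\tau+\delta,\qquad\|U_J^TU_J-\tau I_r\|_2\le\delta .$$
*Then $\mathcal O_1$, together with at most $C_0r(|J|+n)$ further positions, recovers $A$. The constant $C_0$ is absolute.*

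**Proof of Theorem 1.** Realize the model as $U=G(G^TG)^{-1/2}$ and $V=H(H^TH)^{-1/2}$, where $G$ and $H$ have independent standard Gaussian rows $g_i$ and $h_j$. Constants may depend on $r$.

*Part (a).* Almost surely, no $u_i$ lies in the span of $r-1$ rows of $V$. By the last assertion of Lemma 1, a recovering design observes at least $r$ positions in each row. This gives $N(A,d)\ge(r-d)m$.

Now suppose $d/D_k\to0$, and put $\zeta=n^{-k/(r-k)}$. With high probability $\max_j\|v_j\|^2\le C\log n/n$. For $k\ge1$ this gives
$$\max_{|T|\le d}\|V_T\|_F^2\le\frac{Cd\log n}n=C\frac d{D_k}\zeta^2 .$$
For $k=0$, Cauchy–Schwarz bounds the same maximum by $(d\sum_j\|v_j\|^4)^{1/2}=O_P(\sqrt{d/n})$. In both cases there is a deterministic positive sequence $\omega\to0$ such that, with high probability, the right side of (2) is at most $\omega\zeta$ for all the designs and estimates in the statement.

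Call row $i$ *exceptional* if $u_i$ is within $\zeta\sqrt{\omega/m}$ of the span of some $k$ rows of $V$. The projection of $u_i$ on a fixed subspace of dimension $r-k$ is distributed as $r-k$ coordinates of a uniform unit vector in $\mathbb R^m$. Its density is therefore at most $Cm^{(r-k)/2}$. Conditioning on $V$ and taking a union bound, we get
$$\mathbb P(i\text{ is exceptional})\le Cn^k(\zeta\sqrt\omega)^{r-k}=C\omega^{(r-k)/2}\to0 .$$
So there are $o_P(m)$ exceptional rows, and this set does not depend on the design.

Any other row with at most $k$ entries in $\Omega$ contributes at least $\omega\zeta^2/m$ to the sum in (2). That sum is at most $\omega^2\zeta^2$, so there are at most $\omega m$ such rows. Every remaining row contains at least $k+1$ entries of $\Omega$, which proves (a).

*Part (b).* Fix $\tau\in(0,1)$ and take $\delta$ from Lemma 3. Put $\epsilon=\min\{\delta/7,1/10\}$ and $m'=\lfloor(1-\tau)m\rfloor$.

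We first choose the columns. Suppose $k<r$, and set
$$q=\min\Big\{\Big\lfloor\frac d{r-k}\Big\rfloor,\lfloor n^{1-1/r}\rfloor\Big\},\qquad\Lambda=\sqrt{\frac{\log n}r},\qquad\rho=\Lambda\sqrt{\frac qn}.$$
The hypotheses give $q\ge1$ and $q/D_k\to\infty$. A standard Gaussian vector lies within distance one of $\Lambda e_l$ with probability at least $ce^{-(\Lambda+1)^2/2}=n^{-1/(2r)-o(1)}$. With high probability there are therefore disjoint $q$-sets $T_1,\dots,T_{r-k}$ such that $\|h_j-\Lambda e_l\|\le1$ for $j\in T_l$. Buy their union $T$, which has at most $d$ elements, and put
$$f_l=\frac1{q\Lambda}\sum_{j\in T_l}h_j,\qquad\text{so that}\quad\|f_l-e_l\|\le\frac1\Lambda .$$

Let $\eta_0=\max\{n^{-1/2},n^{-k/(r-k)}\}$. We have $\rho\to0$. Also $\rho/\eta_0\to\infty$, because $\rho\sqrt n\ge\Lambda$ and $\rho^2n^{2k/(r-k)}=q/(rD_k)$. Take $\eta=\sqrt{\eta_0\rho}$, and let $\gamma\to0$ slowly enough that
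$$\gamma\Lambda\to\infty,\qquad\frac\eta{\gamma\rho}\to0 .\tag{3}$$
If $k=r$, take instead $T=\emptyset$, $\eta=n^{-1/4}$ and $\gamma=n^{-1/8}$, and omit all terms involving the $f_l$ below. In both cases
$$n^k\eta^{r-k}\to\infty,\qquad\eta\sqrt n\to\infty,\qquad\eta/\gamma\to0 .$$

Next we choose the entries. Apply Lemma 2 to the first $m'$ rows, and buy $(i,j)$ for $i\in I$ and $j\in t_i$. By property 3 and (3), for large $n$ the matrix with columns $(z_j)_{j\in t_i},f_1,\dots,f_{r-k}$ has least singular value at least $\gamma/2$. In particular, the set $\mathcal O_1=\{(i,j):i\in I,\ j\in t_i\cup T\}$ satisfies the spanning hypothesis of Lemma 3.

To construct $Y_1$, let
$$K=(G^TG/m)^{-1/2}(H^TH/n)^{1/2}=I_r+O_P(n^{-1/2}).$$
With high probability $\|K-I_r\|_2\le\eta$, and then $\|K^Tx_i-\sum_jc_{ij}z_j\|\le2\eta$ for all $i\in I$. Expanding this residual in the basis above gives
$$K^Tx_i=\sum_{j\in t_i}c'_{ij}z_j+\sum_l\xi_{il}f_l,\qquad\sum_{j\in t_i}(c'_{ij}-c_{ij})^2+\sum_l\xi_{il}^2\le\frac{16\eta^2}{\gamma^2}.\tag{4}$$
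Since $c_{ij}\ge1/(2k)$ on $t_i$, we have $|c'_{ij}|\le(1+o(1))c_{ij}$ uniformly. Define $Z',Z''\in\mathbb R^{I\times n}$ by
$$Z'_{ij}=\frac{a_ic'_{ij}}{b_j}\quad(j\in t_i),\qquad Z''_{ij}=\frac{\sqrt r\,a_i\xi_{il}}{q\Lambda}\quad(j\in T_l),$$
with zeros elsewhere. Multiplying the identity in (4) by $\sqrt r\,a_i$ shows that $(Z'+Z'')H=G_IK$. Thus $Y_1=\sqrt{n/m}\,(Z'+Z'')$ is supported on $\mathcal O_1$ and satisfies $Y_1V=U_I$.

To bound its norm, note that properties 1 and 2 give
$$\sum_j|Z'_{ij}|b_j\le(1+\epsilon+o(1))a_i,\qquad\sum_i|Z'_{ij}|a_i\le(1+5\epsilon+o(1))\frac{m'}nb_j .$$
By the Schur test, $\|Z'\|_2^2\le(1+6.5\epsilon+o(1))\,m'/n$. By (3) and (4),
$$\|Z''\|_F^2\le\frac{16\eta^2}{\gamma^2\rho^2}\cdot\frac{\|G\|_F^2}n=o_P(m/n).$$
Hence, with high probability, $\|Y_1\|_2^2\le(1+7\epsilon)(1-\tau)\le1-\tau+\delta$.

Finally, $J=[m]\setminus I$ consists of the last $m-m'$ rows and $o_P(m)$ others. The latter contribute $o_P(m)$ to $\sum_i\|g_i\|^2$, by Cauchy–Schwarz and $\sum_i\|g_i\|^4=O_P(m)$. The law of large numbers then gives $U_J^TU_J\to\tau I_r$ in probability. Lemma 3 applies with high probability and yields
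$$N(A,d)\le km+C_0r(|J|+n)=(k+C_0r\tau+o_P(1))\,m .$$
Since $\tau$ was arbitrary, (b) follows. ∎

### 3.2 Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** We have $B_{NN}(A)/(mp_e)=\min_d\{\alpha d+N(A,d)/m\}$. By Theorem 1(b) with $k=r$, with high probability only values $d\le(r+1)/\alpha$ can be optimal.

For fixed $\alpha$ there are finitely many such values. By (1), the limit is the minimum of $\alpha d+\max\{r-d,\lceil r/3\rceil\}$, which is attained at $d=\lfloor2r/3\rfloor$.

For $\alpha=n^{-\theta}$, put $k=\lceil r(1-\theta)/(3-\theta)\rceil$. The choice $d=\lceil n^\theta/\sqrt{\log n}\rceil$ has $\alpha d\to0$ and satisfies the hypotheses of Theorem 1(b). This gives the upper bound $k$. Since $(r+1)n^\theta/D_{k-1}\to0$, Theorem 1(a) and the monotonicity of $N(A,\cdot)$ give the matching lower bound. ∎

**Proof of Theorem 2.** Here $U=Q/\sqrt m$, each $v_j$ is $\sqrt{r/n}$ times a coordinate vector, and $\|A\|_F=\sqrt r\,\sigma_r(A)$. If row $i$ contains $k_i$ entries of $\Omega$, then $E_i$ is a coordinate subspace of dimension at most $k_i$. So $\operatorname{dist}(u_i,E_i)^2\ge(r-k_i)/m$.

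Put $x=|\Omega|/(rm)$ and $y=|T|/n$. The cost bound implies $x+y\le b$. Dividing (2) by $\sqrt r$, we obtain
$$\frac{2\|\overline A-A\|_F}{\|A\|_F}\ge\sqrt{1-x}-\sqrt y\ge\sqrt{1-b+y}-\sqrt y\ge1-\sqrt b .$$
The last step holds because $\sqrt{1-b+y}-\sqrt y$ decreases in $y$, and $y\le b$. ∎

## 4 Conclusion

On tall matrices, no choice of observations removes the budget advantage of regression over nuclear norm completion. Theorem 1 gives the exact limiting number of entries per row for $d=o(n)$, outside the windows $d\asymp D_k$. Theorem 2 shows that the advantage can be polynomial and persists for approximate recovery from noisy data.

The upper bounds are noiseless and use knowledge of $A$. Their purpose is to show that the lower bounds cannot be raised. The lower bounds concern the unweighted nuclear norm, and do not cover penalties that rescale the purchased columns. The behavior inside the windows remains open, as does the form of Theorem 1 when the rank grows with $n$.

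## Supplementary Material

**Proof of Lemma 1.** Let $\overline U,\overline V$ be the singular frames of $\overline A$. By optimality, some subgradient $Y$ of the nuclear norm at $\overline A$ is supported on $\mathcal O$. Every such subgradient satisfies $\|Y\|_2\le1$ and $Y\overline V=\overline U$. If $\overline A=A$, this proves the last assertion.

Write $Y=Y^c+Y^e$, where $Y^c$ keeps the columns in $T$. Row $i$ of $Y^eV$ lies in $E_i$, and $\|Y^cV\|_F\le\|V_T\|_F$. The left side of (2) is therefore at most
$$\|U-Y^eV\|_F\le\|V_T\|_F+\|U-YV\|_F .$$

To bound the last term, use the symmetric dilation $\mathcal D(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$; see [1]. The columns $w_l$ of $W=\begin{pmatrix}U\\V\end{pmatrix}$ are eigenvectors of $\mathcal D(A)$ with eigenvalues $\sigma_l(A)$. If $y$ is an eigenvector of $\mathcal D(\overline A)$ with eigenvalue $\mu\le0$, then
$$|y^T\mathcal D(A-\overline A)w_l|=(\sigma_l(A)-\mu)|y^Tw_l|\ge\sigma_r(A)|y^Tw_l| .$$
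Let $P$ project on the span of these eigenvectors. Summing squares over $l$ and over an orthonormal eigenbasis of that span gives
$$\sigma_r(A)\|PW\|_F\le\|\mathcal D(A-\overline A)W\|_F\le\sqrt2\,\|A-\overline A\|_F .$$
The kernel of $P$ is spanned by the columns of $\begin{pmatrix}\overline U\\\overline V\end{pmatrix}$. The matrix $[I_m,\,-Y]$ annihilates this kernel and has norm at most $\sqrt2$. Hence
$$\|U-YV\|_F=\|[I_m,\,-Y]PW\|_F\le\frac{2\|A-\overline A\|_F}{\sigma_r(A)}.\qquad∎$$

**Proof of Lemma 2.** Constants may depend on $r$ and $\epsilon$. Call a tuple of unit vectors $(x;z_1,\dots,z_k)$ *good* if:

- the $z_l$ are linearly independent and lie within $\epsilon$ of $x$;
- the orthogonal projection $\sum_lc_lz_l$ of $x$ on their span lies within $\eta$ of $x$;
- every $c_l$ is at least $1/(2k)$.

Let $\chi$ be the indicator of this event, and set $c_l=0$ when it fails. The event is invariant under orthogonal maps and under permutations of the $z_l$. For a good tuple,
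$$1\ge\Big\langle x,\sum_lc_lz_l\Big\rangle\ge(1-\epsilon^2/2)\sum_lc_l,$$
so $\sum_lc_l\le1+\epsilon$.

*The probability of a good tuple.* Let $p=\mathbb E\chi$ for independent uniform unit vectors. We claim that, for small $\eta$,
$$p\ge c\eta^{r-k},\qquad\mathbb E[\chi\mid z_1,\dots,z_k]\le Cp,\qquad\mathbb E[\chi\mid x,z_1,\dots,z_{k-1}]\le Cp .\tag{5}$$
The squared distance of a uniform unit vector from a fixed $k$-dimensional subspace has law $\mathrm{Beta}(\frac{r-k}2,\frac k2)$, or is zero if $k=r$. So for $0<s\le1$ the distance is at most $s$ with probability $\Theta(s^{r-k})$. The direction of the projection is uniform in the subspace and independent of the distance.

With positive probability, independent of $\eta$, the $z_l$ are linearly independent and pairwise within $\epsilon/4$. Given such $z_l$, consider the unit vectors in their span whose coefficients all exceed $2/(3k)$ and whose distances to the $z_l$ are all below $3\epsilon/4$. This set is relatively open and contains the normalized mean of the $z_l$. It therefore has positive measure, again independent of $\eta$. If $\eta\le\epsilon/8$, the tuple is good whenever $x$ is within $\eta$ of the span and its projection points into this set. This proves the first bound in (5).

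The second bound holds because goodness puts $x$ within $\eta$ of $\operatorname{span}(z_1,\dots,z_k)$. The third holds because, as $c_k\ge1/(2k)$, goodness puts $z_k$ within $2k\eta$ of $\operatorname{span}(x,z_1,\dots,z_{k-1})$.

*Assigning columns to rows.* For a $k$-set $t\subseteq[n]$, write $z_t=(z_j)_{j\in t}$ and define
$$w_t(x)=\frac{\chi(x;z_t)\prod_{j\in t}b_j^2}{p\binom nk},\qquad w(x)=\sum_tw_t(x).$$
For fixed $x$, rotation invariance gives $\mathbb Ew(x)=1$, and terms with disjoint sets are independent. Distinct intersecting sets form an $O(1/n)$ fraction of all pairs. For such a pair, the third bound in (5) gives $\mathbb E[\chi(x;z_t)\chi(x;z_{t'})]\le Cp^2$. The radii are independent of the directions and have bounded fourth moments. Including the diagonal terms, we find
$$\operatorname{Var}w(x)\le\frac Cn+\frac C{n^kp}\to0 .$$

Call row $i$ *active* if $w(x_i)\ge1-\epsilon$. The expected number of inactive rows is $o(m')$. Each active row independently selects $t_i=t$ with probability
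$$\frac{w_t(x_i)}{w(x_i)}\le\frac{w_t(x_i)}{1-\epsilon},\tag{6}$$
and takes the projection coefficients as its $c_{ij}$. Inactive rows take $c_{ij}=0$. Property 1 holds for every active row. Conditional on $H=(h_j)_{j\le n}$, the rows and their selections are independent and identically distributed, and $a_i$ is independent of $(c_{ij})_j$.

*The load on a column.* Let $\mu_j=\mathbb E[c_{ij}\mid H]$. By (6),
$$\mu_j\le\frac{b_j^2S_j}{(1-\epsilon)n},\qquad S_j=\binom{n-1}{k-1}^{-1}\sum_{t\ni j}\frac kp\,\mathbb E_x[c_j(x;z_t)]\prod_{l\in t\setminus\{j\}}b_l^2 ,$$
where $c_j(x;z_t)$ is the coefficient of $z_j$. Condition on $h_j$. By rotation invariance and symmetry, each summand has mean
$$\frac kp\,\mathbb Ec_1=\frac1p\,\mathbb E\sum_lc_l\le1+\epsilon .$$
Each summand has bounded second moment, by the second bound in (5). Summands whose sets meet only in $j$ are conditionally independent. Hence $\operatorname{Var}(S_j\mid h_j)=O(1/n)$. It follows that
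$$\mathbb P(S_j>1+2\epsilon)\to0,\qquad\mathbb E\mu_j^2=O(n^{-2}).$$

Put $L_j=\sum_ia_i^2c_{ij}$, and call column $j$ *overloaded* if $L_j>(1+5\epsilon)b_j^2m'/n$. Given $H$, the variable $L_j$ has mean $m'\mu_j$ and variance at most $Cm'\mu_j$. When $S_j\le1+2\epsilon$ we have $\mu_j\le(1+4\epsilon)b_j^2/n$, and Chebyshev's inequality gives
$$\mathbb P(j\text{ is overloaded}\mid H)\le\min\Big\{1,\frac{Cn}{m'b_j^2}\Big\}.$$
By dominated convergence, the probability that $j$ is overloaded tends to zero. It is the same for every $j$.

Let $n_j$ count the rows that select column $j$. Given $H$, it is binomial with $m'$ trials and success probability at most $2k\mu_j$. Thus $\mathbb En_j^2=O((m'/n)^2)$. By Cauchy–Schwarz, the expected number of rows that select an overloaded column is at most
$$\sum_j\big(\mathbb En_j^2\big)^{1/2}\,\mathbb P(j\text{ is overloaded})^{1/2}=o(m').$$

*Degenerate selections.* Let $\mathcal B_\gamma$ be the set of tuples $(z_1,\dots,z_k)$ that violate property 3. For independent uniform $z_l$, the matrix in that property is almost surely invertible, so $\mathbb P(\mathcal B_\gamma)\to0$. By (6) and the second bound in (5),
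$$\mathbb P(i\text{ is active and }z_{t_i}\in\mathcal B_\gamma)\le\frac{\mathbb E[\chi\mathbf 1_{\mathcal B_\gamma}]}{(1-\epsilon)p}\le C\,\mathbb P(\mathcal B_\gamma)\to0 .$$

Let $I$ consist of the active rows that select neither an overloaded column nor a tuple in $\mathcal B_\gamma$. Then $\mathbb E(m'-|I|)=o(m')$. Deleting rows only decreases loads, and an overloaded column receives no load from $I$. So all three properties hold. ∎

The proof of Lemma 3 uses the following theorem, in which $|M|=(M^2)^{1/2}$.

**Theorem 3** ([7, Theorem 1.1])**.** *Let $M_1,\dots,M_\nu$ be symmetric $\ell\times\ell$ matrices with $\sum_e|M_e|\preceq I_\ell$. Let $\mathcal H\subseteq\mathbb R^\nu$ be a subspace of dimension at least $4\nu/5$. Then some $x\in\mathcal H\cap[-1,1]^\nu$ has at least $c_0\nu$ coordinates equal to $\pm1$ and satisfies $\|\sum_ex_eM_e\|_2\le16\sqrt{\ell/\nu}$. Here $c_0>0$ is absolute.*

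The usual iteration [7, 12] turns this into a sparsifier that respects linear constraints.

**Lemma 4.** *Let $M\in\mathbb R^{m_0\times n}$, let $\Phi:\mathbb R^{m_0\times n}\to\mathbb R^s$ be linear, and let $0<\epsilon\le1$. There is a matrix $M'$ with $\Phi(M')=\Phi(M)$ and $\|M'-M\|_2\le\epsilon\|M\|_F$ that has at most $C(s+(m_0+n)/\epsilon^2)$ nonzero entries. The constant $C$ is absolute.*

**Proof.** Assume $\|M\|_F=1$. Put $\ell=m_0+n$, and let $\pi_i$ be the norm of row $i$. For every position $(i,j)$ with $\pi_i>0$, let
$$y_{ij}=(M_{ij}/\pi_i)e_i+\pi_ie_{m_0+j}\in\mathbb R^\ell .$$
For nonnegative weights $\lambda_{ij}$, the upper right block of $\Gamma(\lambda)=\sum\lambda_{ij}y_{ij}y_{ij}^T$ is the entrywise product $\lambda\circ M$. When all weights equal one, the diagonal blocks are at most the identity, so $\Gamma(\mathbf 1)\preceq2I_\ell$.

Start from these weights. Suppose that the current weights satisfy $\Gamma(\lambda)\preceq3I_\ell$ and that $\nu>C(s+\ell/\epsilon^2)$ of them are nonzero. Apply Theorem 3 to the corresponding matrices $\lambda_{ij}y_{ij}y_{ij}^T/3$ and the subspace $\{x:\Phi(x\circ\lambda\circ M)=0\}$. This subspace has dimension at least $\nu-s\ge4\nu/5$. After changing the sign of $x$ if necessary, at least $c_0\nu/2$ of its coordinates equal $-1$.

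Replace $\lambda_{ij}$ by $\lambda_{ij}(1+x_{ij})$. This preserves $\Phi(\lambda\circ M)$, multiplies $\nu$ by at most $1-c_0/2$, and changes $\Gamma$ by at most $48\sqrt{\ell/\nu}$ in norm. The changes up to any stage are dominated by a geometric series with sum $O(\epsilon/\sqrt C)$, which is at most $\epsilon$ for large $C$. So $\Gamma(\lambda)\preceq3I_\ell$ persists until $\nu$ reaches the stated bound. At that point take $M'=\lambda\circ M$. ∎

**Proof of Lemma 3.** Put $\Pi=I_n-VV^T$. By [2, Lemma 3.1], a set of positions recovers $A$ if both of the following hold:

- it supports a matrix $Y$ with $YV=U$, $U^TY=V^T$ and $\|Y\Pi\|_2<1$;
- no nonzero matrix of the form $UP^T+P'V^T$ vanishes on it.

In this proof, $o(1)$ denotes a quantity that tends to zero with $\delta$, at a rate depending only on $r$ and $\tau$.

Let $R=U_I^TY_1$. Since $U_I^TU_I=(1-\tau)I_r+o(1)$, we have
$$\|R\|_F^2\le\|U_I\|_F^2\|Y_1\|_2^2\le r(1-\tau)^2+o(1),\qquad\|RV\|_F^2=\|U_I^TU_I\|_F^2=r(1-\tau)^2+o(1).$$
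Subtracting gives $\|R\Pi\|_F=o(1)$. Define
$$M=U_JV^T-U_J(U_J^TU_J)^{-1}R\Pi .$$
Then $MV=U_J$ and
$$R+U_J^TM=RVV^T+U_J^TU_JV^T=V^T .$$
Moreover, $\|M\Pi\|_2=o(1)$ and $\|M\|_F=\sqrt{r\tau}+o(1)$.

Apply Lemma 4 to $M$ with $\epsilon=1/(2\sqrt r)$, preserving the $r(|J|+n)$ entries of $MV$ and $U_J^TM$. The resulting matrix $Y_2$ has $O(r(|J|+n))$ nonzero entries, with an absolute constant. It satisfies $\|Y_2\Pi\|_2\le\sqrt\tau/2+o(1)$.

Let $Y$ equal $Y_1$ on the rows in $I$ and $Y_2$ on the rows in $J$. Then $YV=U$ and $U^TY=V^T$. For small enough $\delta$,
$$\|Y\Pi\|_2^2\le\|Y_1\|_2^2+\|Y_2\Pi\|_2^2\le1-\tfrac34\tau+o(1)<1 .$$
Adding the support of $Y_2$ to $\mathcal O_1$ therefore meets the first condition.

For the second, add $r$ positions in each row of $J$ whose vectors $v_j$ span $\mathbb R^r$. Also add all positions in a set $S$ of $r$ rows with $U_S$ invertible. These are at most $r(|J|+n)$ further positions.

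Suppose that $X=UP^T+P'V^T$ vanishes on all the chosen positions. Then $0=X_S\Pi=U_SP^T\Pi$, so $P^T\Pi=0$ and $X\Pi=0$. Hence $X=P''V^T$ for some $P''$. Each row of $P''$ is orthogonal to a spanning set of vectors $v_j$, so $X=0$. ∎
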